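# Exact convergence rates of descent methods and the role of calmness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calmness is equivalent to linear convergence of certain solution methods if that convergence is uniform in the starting point. We ask what governs a single sequence. Let $f$ be a lower semicontinuous, semialgebraic or globally subanalytic function on $\mathbb R^n$, not necessarily convex or smooth. We consider sequences which satisfy the usual conditions of sufficient decrease and relative error and which converge, along with their values, to a point $z$. To $z$ we assign a finite set of rational numbers. Each such sequence converges either at least linearly or with the exact order $k^{-1/(\ell-2)}$, where $\ell>2$ belongs to this set. Each of these orders occurs for some sequence. This yields a necessary and sufficient condition for linear convergence of all the sequences. The condition does not imply calmness, and the rates can be better than the Łojasiewicz exponent predicts, even for polynomials. In two cases, however, linear convergence of one method from all points near a global minimizer forces calmness, without uniformity of the rates: if the minimizer is isolated, or if $f$ is $C^2$ and the iterates depend continuously on the starting point.

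**Key words.** Calmness, error bounds, descent methods, exact rates, Łojasiewicz inequality, characteristic exponents.

## 1 Introduction

Stability of a problem and speed of its solution methods are closely related. Klatte and Kummer [13] showed that calmness and the Aubin property of an inclusion are equivalent to linear convergence of certain descent and projection schemes. Their equivalence requires the same constants for all starting points near a solution. Uniform estimates also underlie later results on the necessity of error bounds [1, 16]. A computation, however, produces only one sequence. So we ask which property of the problem is equivalent to linear convergence of the individual sequences, and what happens in its absence.

Our model is
$$\min f(x),\qquad f:\mathbb R^n\to\mathbb R\cup\{+\infty\}\ \text{lower semicontinuous}. \tag{1.1}$$
Equations, inequalities and inclusions enter through their squared residuals. The methods are those of the descent framework of Attouch, Bolte and Svaiter [5], see also [2]. It contains gradient, proximal point, forward-backward and block coordinate methods.

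The standard rate theorem is due to Attouch and Bolte [4]; see [11] for general descent sequences. If the Łojasiewicz inequality holds at the limit $z$ with exponent $\theta$, then convergence is at least linear for $\theta\le\frac12$, and
$$\|x^k-z\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)\qquad\text{for }\theta>\tfrac12 . \tag{1.2}$$
Much work has therefore been spent on computing $\theta$, e.g. [15, 12]. Still, (1.2) is only an upper bound. Two-sided rates have been obtained for particular configurations, cf. [6, 18].

For semialgebraic or globally subanalytic $f$ we prove the following.

* A descent sequence which converges to $z$, along with its values, does so at least linearly or obeys a two-sided power law. The possible powers form a finite list, defined by the subgradients of $f$ near $z$ (Theorem 1).
* Each power in the list occurs. This gives an exact criterion for linear convergence of all descent sequences with limit $z$ (Theorem 2). The criterion may hold while calmness fails and $\theta$ is arbitrarily close to $1$.
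* At isolated global minimizers, and for continuous methods at global minimizers of $C^2$ functions, uniformity of the rates can be dropped from the equivalence between calmness and linear convergence (Theorems 3 and 4).

In Theorem 1 the constants depend on the sequence. Theorem 2 realizes a given power by a variable metric method; we do not claim that a prescribed method meets every power in the list.

The closest earlier work concerns differential equations. Kurdyka, Mostowski and Parusiński [14] introduced finitely many *characteristic exponents* of an analytic function. They showed that $f-f(z)$ behaves like one of these powers of $\|x-z\|$ along each gradient trajectory. Choi and Hung [9] treat infinite-dimensional flows. The exponents, the argument for their finiteness and the use of the quotients $(f-f(z))/\|x-z\|^\ell$ are taken from [14]. What we add is the treatment of nonsmooth functions and of discrete steps whose directions are not prescribed, together with the converse statements. Slow trajectories of analytic gradient systems go back to Adams and Simon [3], and topological methods for finding trajectories with a given limit appear in [17].

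Section 2 introduces the exponents and proves a refined Łojasiewicz inequality. Section 3 contains the main results and two examples. The necessity of calmness is the subject of Section 4. In Section 5 we discuss particular methods and an extension to Hilbert spaces.

## 2 Notions of stability and characteristic exponents

Throughout, $f$ is as in (1.1), the norm is Euclidean and $f(z)$ is finite. By $\partial f$ we mean either the limiting or the Clarke subdifferential; the choice is arbitrary but fixed. After a translation we assume
$$z=0,\qquad f(z)=0,$$
and we put
$$r(x)=\|x\|,\qquad s(x)=\operatorname{dist}(0,\partial f(x))\in[0,\infty].$$
We write $\alpha\asymp\beta$ if $\alpha/\beta$ eventually stays between two positive constants, and $\alpha\sim\beta$ if $\alpha/\beta\to1$. The letters $c,C$ denote positive constants which may change from line to line.

**Definition 1**

a. A multifunction $S$ is *calm* at $(0,z)\in\operatorname{gph}S$ if $\operatorname{dist}(x,S(0))\le C\|p\|$ for all $(p,x)\in\operatorname{gph}S$ near $(0,z)$.

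b. The *Łojasiewicz inequality* holds at $z$ with exponent $\theta$ if $s(x)\ge cf(x)^\theta$ whenever $r(x)$ and $f(x)>0$ are small.

c. A number $\ell$ is a *characteristic exponent* of $f$ at $z$ if there are $x^j\to z$ and $v^j\in\partial f(x^j)$ such that
$$0<f(x^j)\to0,\qquad \sup_j\frac{\|v^j\|\,\|x^j\|}{f(x^j)}<\infty,\qquad \frac{\langle v^j,x^j\rangle}{f(x^j)}\to\ell. \tag{2.1}$$
The set of these numbers is denoted by $E(z)$. ◇

The last relation in (2.1) is an asymptotic form of Euler's identity for functions homogeneous of degree $\ell$.

### Tame functions

We call a set *tame* if it is globally subanalytic, and a function tame if so is its graph. Semialgebraic functions are tame, and so are restrictions of analytic functions to closed balls. Sets defined from tame sets by first-order formulas are tame; this applies to $\operatorname{gph}\partial f$. We need the following facts, see [10] for the first three.

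**(T1)** A tame subset of $\mathbb R$ is a finite union of points and intervals.

**(T2)** For each point in the closure of a tame set there is a curve, analytic near $t=0$, which starts at this point and lies in the set for small $t>0$.

**(T3)** A positive tame function of one variable is asymptotic to a constant multiple of a rational power as its argument tends to $0$ or $\infty$.

**(T4)** Let $f$ be tame and let $x(t)$ be an analytic curve which lies in $\operatorname{dom}f$ for $t>0$. Then $\frac{d}{dt}f(x(t))=\langle v,\dot x(t)\rangle$ for all small $t>0$ and all $v\in\partial f(x(t))$.

Fact (T4) follows from the projection formula of [7]. According to it, $\operatorname{dom}f$ splits into finitely many tame manifolds on which $f$ is $C^1$, and the tangential part of each Clarke subgradient is the gradient of the restriction. For small $t>0$ the curve stays in one of these manifolds.

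For tame $f$, consider the tame set
$$A=\Big\{(x,\varphi,u,w)\ \Big|\ 0<\varphi=f(x)<\infty,\ \ u=\frac{x}{\|x\|},\ \ \frac{\varphi}{\|x\|}\,w\in\partial f(x)\Big\}.$$
An *arc* is a curve $(x,\varphi,u,w)(t)$, analytic near $t=0$, which lies in $A$ for $t>0$ and satisfies $\varphi(0)=0$.

**Lemma 1** Let $f$ be tame. For every arc, $x(0)=0$, the number $\ell=\langle u(0),w(0)\rangle$ is a positive rational element of $E(z)$, and
$$\varphi(t)\sim\alpha\|x(t)\|^\ell\quad\text{with some }\alpha>0 .$$
Every element of $E(z)$ arises in this way, and $E(z)$ is finite. ◇

*Proof.* By (T4),
$$\dot\varphi/\varphi=\langle w,\dot x\rangle/\|x\|.$$
If $\varphi$ vanishes to order $p$ at $t=0$, the left side is asymptotic to $p/t$. For $x(0)\ne0$ the right side would be bounded. Hence $x(t)=t^\nu(\beta u(0)+O(t))$ with $\beta>0$ and an integer $\nu\ge1$, and the right side equals $(\nu\ell+o(1))/t$. So $\ell=p/\nu$, which proves the first assertion.

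By definition, $E(z)=\{\langle u,w\rangle\mid(0,0,u,w)\in\operatorname{cl}A\}$. Thus each element comes from an arc by (T2). Being a tame set of rational numbers, $E(z)$ is finite by (T1). □

### A refined Łojasiewicz inequality

Let $\ell_1<\dots<\ell_m$ be the elements of $E(z)$ greater than $2$, where $m=0$ is allowed. Put $\ell_0=2$ and $L=\ell_m$. For $x\neq0$ and $x$ with $0<f(x)<\infty$, respectively, define
$$q_i(x)=\frac{f(x)}{r(x)^{\ell_i}},\qquad \omega(x)=\min_{0\le i\le m}\max\{q_i(x),\,1/q_i(x)\}.$$
So $\omega$ is large if $f$ is comparable with none of the powers $r^{\ell_i}$. Notice that $q_0\le\dots\le q_m$ if $f\ge0$ and $r\le1$.

**Lemma 2** Let $f$ be tame. There are $c>0$, $\rho\in(0,1]$, $\delta\in(0,1/L]$ and $\omega_0\ge1$ such that, at all points with $r\le\rho$ and $0<f\le\rho$,
$$rs\ge cf, \tag{2.2}$$
$$rs\ge\omega^\delta f\qquad\text{if } f\le r^2\text{ and }\omega\ge\omega_0. \quad ◇\tag{2.3}$$

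*Proof.* If (2.2) failed for all $c$ and $\rho$, then $0\in E(z)$, contrary to Lemma 1.

For $K\ge1$ let
$$\chi(K)=\sup\{\omega(x)\mid (x,\varphi,u,w)\in A,\ \varphi\le\|x\|^2\le1,\ \|w\|\le K\},$$
with $\sup\emptyset=1$. Suppose $\chi(K)=\infty$. Add $1/\omega(x)$ as a further coordinate to this bounded set and apply (T2). We obtain an analytic curve in the set along which $\omega\to\infty$. If $\varphi(0)>0$, then $x(0)\ne0$ and $\omega$ remains bounded. So the curve is an arc, and $\varphi\sim\alpha r^\ell$ with $\ell\in E(z)$. Since $\varphi\le r^2$, the exponent $\ell$ is one of the $\ell_i$. Again $\omega$ remains bounded, a contradiction.

Thus $\chi$ is finite and tame. By (T3), there are $N\ge L$ and $K_0\ge1$ with $\chi(K)\le K^N$ for $K\ge K_0$. Hence $\omega(x)\le\max\{K_0,\|w\|\}^N$ at all points of $A$ with $\varphi\le\|x\|^2\le1$. This gives (2.3) with $\delta=1/N$ and any $\omega_0>K_0^N$. □

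**Remark 1**

(i) For analytic functions, (2.2) is the Bochnak–Łojasiewicz inequality, cf. [14].

(ii) Lemma 2 contains the Łojasiewicz inequality. If $q_m\le1/\omega_0$, then $\omega=1/q_m$, and (2.3) gives $s\ge f^{1-\delta}r^{L\delta-1}$. Otherwise $r\le(\omega_0f)^{1/L}$, and (2.2) gives $s\ge cf^{1-1/L}$. In both cases
$$s\ge cf^{1-\delta}. \tag{2.4}$$

(iii) Along an arc with exponent $\ell$ we have $s=O(f^{1-1/\ell})$. So each exponent $\theta$ in Definition 1b satisfies $\theta\ge1-1/\ell$ for all $\ell\in E(z)$. ◇

## 3 Characteristic exponents and algorithms

### 3.1 The class of sequences

**Definition 2** A sequence $\{x^k\}_{k\ge0}\subset\operatorname{dom}f$ is a *descent sequence* with constants $a,b>0$ if, for all $k$,
$$f_k-f_{k+1}\ge a\,d_k^2\qquad\text{and}\qquad\min\{s_k,s_{k+1}\}\le b\,d_k. \tag{3.1}$$
Here $f_k=f(x^k)$, $s_k=s(x^k)$ and $d_k=\|x^{k+1}-x^k\|$. We also write $r_k=r(x^k)$. The sequence has the *limit* $z$ if $x^k\to z$ and $f_k\to f(z)$. ◇

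These are the conditions of [5], slightly weakened by the minimum so that explicit and implicit steps are both covered. They imply
$$f_k-f_{k+1}\ \ge\ \frac ab\,d_k\min\{s_k,s_{k+1}\}\ \ge\ \frac a{b^2}\min\{s_k,s_{k+1}\}^2. \tag{3.2}$$
If $f_k\ge0$, the Cauchy–Schwarz inequality also gives
$$\sum_{i=j}^{k-1}d_i\le\sqrt{(k-j)f_j/a}\qquad(j<k). \tag{3.3}$$

### 3.2 The behavior of a single sequence

**Theorem 1** Let $f$ be tame and let $\{x^k\}$ be a descent sequence with limit $z$. Then exactly one of the following cases occurs.

**(A)** Convergence is at least linear: $f_{k+1}\le\kappa f_k$ and $r_k\le C\sqrt{f_k}$ for some $\kappa<1$ and all large $k$.

**(B)** There is some $\ell\in E(z)$, $\ell>2$, such that
$$\|x^k-z\|\asymp\sum_{j\ge k}d_j\asymp k^{-\frac1{\ell-2}},\qquad f_k\asymp k^{-\frac{\ell}{\ell-2}},\qquad\min_{k\le j\le2k}s_j\asymp k^{-\frac{\ell-1}{\ell-2}}. \quad ◇\tag{3.4}$$

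By Remark 1(iii), this implies (1.2). The proof rests on the fact that a region where $\omega$ is large can be crossed in one direction only.

**Lemma 3** Let $f$ be tame and $a,b>0$. There are $\eta\in(0,1)$, $\rho_1>0$ and $C_0$ with the following properties. Let $x\mapsto x^+$ be a step of length $d$ which satisfies (3.1), and suppose
$$r=r(x)\le\rho_1,\qquad 0<f(x)\le\eta r^2,\qquad f(x^+)\ge0 .$$
Put $\Delta=1-f(x^+)/f(x)$. Then, for $i=0,\dots,m$:

(i) $d\le r/(4L)$ and $q_i(x^+)\le2q_i(x)$.

(ii) If $\omega(x)\ge1/\eta$, then $d/r\le C_0\,\omega(x)^{-\delta}\Delta$ and $q_i(x^+)\le q_i(x)\sqrt{1-\Delta}$.

(iii) If $q_i(x)\le\eta$, then $q_i(x^+)\le\eta$. ◇

*Proof.* Put $C_0=\max\{2a^{-1/2},8b/a\}$ and choose $\eta$ with
$$\eta\le\frac1{4\omega_0},\qquad\sqrt{\eta/a}\le\frac1{4L},\qquad LC_0\eta^\delta\le\frac12 .$$
Take $\rho_1\le\rho/2$ so small that $\frac\eta2\rho_1^{\ell_i-\ell_j}\ge1/\eta$ whenever $i<j$. Write $r^+=r(x^+)$ and $\omega=\omega(x)$.

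(i) We have $d\le\sqrt{f(x)/a}\le r/(4L)$. Hence $(r^+/r)^{\ell_i}\in[\frac12,2]$, and the assertion follows.

(ii) Let first $\Delta\ge\frac12$. Since $\omega\le r^2/f(x)$ and $\delta\le\frac12$,
$$d/r\le(a\omega)^{-1/2}\le C_0\omega^{-\delta}\Delta.$$
Now let $\Delta<\frac12$. Then $q_j(x^+)/q_j(x)\in[\frac14,2]$ for all $j$. So $\omega(x^+)\ge\omega/4\ge\omega_0$ and $q_0(x^+)\le1$. Thus (2.3) applies to both points and yields
$$\min\{s(x),s(x^+)\}\ge\frac{\omega^\delta f(x)}{8r}.$$
By (3.2), $\Delta\ge\frac a{8b}\,\omega^\delta d/r$. This proves the first estimate in both cases.

It follows that $Ld/r\le\Delta/2$. Therefore
$$(r^+/r)^{\ell_i}\ge1-\ell_i d/r\ge1-\Delta/2\ge\sqrt{1-\Delta},$$
which gives the second estimate.

(iii) If $q_i(x)\le\eta/2$, use (i). Otherwise $q_j(x)\le\eta$ for $j\le i$, and $q_j(x)\ge1/\eta$ for $j>i$ by the choice of $\rho_1$. Then $\omega\ge1/\eta$, and (ii) applies. □

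*Proof of Theorem 1.* The two cases exclude each other. If $f_k=0$ for some $k$, the sequence equals $z$ from then on, and (A) holds. So let all $f_k$ be positive. By Lemma 3(iii), for each $i$ one of the inequalities
$$q_i(x^k)\le\eta,\qquad q_i(x^k)>\eta$$
holds for all large $k$. Only large $k$ are considered below.

*Step 1. For $i=m$ the second inequality holds.* Otherwise $\omega(x^k)=1/q_m(x^k)\ge1/\eta$. Iterating Lemma 3(ii) gives $q_m(x^k)\le C\sqrt{f_k}$, and then
$$\frac{d_k}{r_k}\le Cf_k^{\delta/2-1}(f_k-f_{k+1})\le C\int_{f_{k+1}}^{f_k}t^{\delta/2-1}\,dt .$$
So $\sum d_k/r_k<\infty$. Since $r_{k+1}\ge(1-d_k/r_k)r_k$ and $d_k/r_k\le\frac18$, this contradicts $r_k\to0$.

Let $i$ be the smallest index with $q_i(x^k)>\eta$ for large $k$, and put $\ell=\ell_i$. Then $r_k\le(f_k/\eta)^{1/\ell}$. By (2.2) and (3.2),
$$s_k\ge cf_k^{1-1/\ell},\qquad f_k-f_{k+1}\ge cf_{k+1}^{2-2/\ell}. \tag{3.5}$$
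For $i=0$ this gives (A). Let $i\ge1$ from now on.

*Step 2. We have $f_k\asymp r_k^\ell$.* Recall that $q_j(x^k)\le\eta$ for $j<i$, so Lemma 3 is applicable. If $q_i(x^k)\ge1/\eta$, then $\omega(x^k)\ge1/\eta$, and $q_i$ does not increase in the next step. If $q_i(x^k)<1/\eta$, then $q_i(x^{k+1})\le2/\eta$. Hence $q_i(x^k)$ is bounded, which proves the claim. Since $r_{k+1}\asymp r_k$, also $f_{k+1}\asymp f_k$.

*Step 3. The rates.* Put $\gamma=1-2/\ell$. By convexity of $t^{-\gamma}$, (3.5) and Step 2,
$$f_{k+1}^{-\gamma}-f_k^{-\gamma}\ge\gamma f_k^{-\gamma-1}(f_k-f_{k+1})\ge c .$$
So $f_k\le Ck^{-\ell/(\ell-2)}$.

For the reverse estimate, let $j<k$ be the last index with $r_j\ge2r_k$. It exists for large $k$ and tends to infinity with $k$. We have $r_j\le2r_{j+1}<4r_k$, and (3.3) yields
$$r_k\le r_j-r_k\le\sqrt{kf_j/a}\le C\sqrt k\,r_k^{\ell/2}.$$
Hence $r_k\ge ck^{-1/(\ell-2)}$. Together with Step 2, this proves the assertions on $r_k$ and $f_k$.

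The remaining length $\sum_{j\ge k}d_j$ is at least $r_k$. Summing (3.3) over the blocks $[2^\nu k,2^{\nu+1}k)$, $\nu\ge0$, bounds it by $Ck^{-1/(\ell-2)}$. Finally, (3.5) gives the lower bound for the $s_j$. The upper bound follows from (3.1), since $d_j\le\sqrt{f_k/(ak)}$ for some $j\in[k,2k)$. □

### 3.3 Linear convergence in terms of the exponents

**Theorem 2** Let $f$ be tame. For each $\ell\in E(z)$ with $\ell>2$ there is a descent sequence with limit $z$ which satisfies (3.4). It can be chosen in the form
$$x^{k+1}=x^k-M_k^{-1}v^k,\qquad v^k\in\partial f(x^k), \tag{3.6}$$
where the symmetric positive definite matrices $M_k$ have a positive definite limit. The same holds with $v^k\in\partial f(x^{k+1})$.

Moreover, the following statements are equivalent.

(i) Every descent sequence with limit $z$ converges at least linearly.

(ii) $E(z)\subset(0,2]$.

(iii) For every sequence $x^j\to z$,
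$$0<f(x^j)=o(\|x^j-z\|^2)\quad\Longrightarrow\quad\frac{\|x^j-z\|\;s(x^j)}{f(x^j)}\to\infty. \quad ◇\tag{3.7}$$

*Proof.* Take an arc with exponent $\ell$ and parametrize it by $r=\|x\|$. Put $u=u(0)$, $\xi=\alpha w(0)$ and $v(r)=\varphi w/r\in\partial f(x(r))$. The expansions in the proof of Lemma 1 give, as $r\downarrow0$,
$$x'(r)\to u,\qquad\varphi'(r)\sim\alpha\ell r^{\ell-1},\qquad v(r)/r^{\ell-1}\to\xi,\qquad\langle\xi,u\rangle=\alpha\ell>0 .$$
Choose $r_0>0$ small, and put $r_{k+1}=r_k-r_k^{\ell-1}$ and $x^k=x(r_k)$. Then $r_k\downarrow0$, $r_{k+1}/r_k\to1$, and $h^k=x^k-x^{k+1}$ satisfies
$$h^k/r_k^{\ell-1}\to u,\qquad f_k-f_{k+1}\sim\alpha\ell\,r_k^{2\ell-2}.$$
Let $v^k=v(r_k)$ or $v^k=v(r_{k+1})$. In both cases $v^k/r_k^{\ell-1}\to\xi$. So (3.1) holds after omitting finitely many terms. Since $f_k\sim\alpha r_k^\ell$ and $r_{k+1}/r_k\to1$, Theorem 1 yields (3.4) with the given $\ell$.

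The matrices
$$M_k=\frac{v^k(v^k)^T}{\langle v^k,h^k\rangle}+I-\frac{h^k(h^k)^T}{\|h^k\|^2}$$
satisfy $M_kh^k=v^k$. They converge to $\xi\xi^T/\langle\xi,u\rangle+I-uu^T$. This matrix is positive definite because $\langle\xi,u\rangle>0$.

Thus (i) implies (ii), and the converse is contained in Theorem 1. Under (ii) we have $m=0$, so $\omega=r^2/f$ wherever $0<f\le r^2$, and (2.3) gives (iii). An arc with $\ell>2$ violates (3.7), so (iii) implies (ii). □

Condition (3.7) concerns only points whose residual $\sqrt f$ is $o(\|x-z\|)$. The same points are singled out in the notes after [13, Theorem 3] as the decisive ones for calmness. At such points, the Łojasiewicz inequality with $\theta=\frac12$ requires $s\ge cf/\sqrt f$. Condition (3.7) only requires that $s$ dominates $f/r$. The next two examples show how much difference this makes.

**Example 1.** *A system of polynomial inequalities which is not calm.* Let $N\ge2$ be even and consider, for $x=(t,y)\in\mathbb R^2$,
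$$y\le0,\qquad-t\le0,\qquad t^N(y+t^2)\le0 .$$
The solution set is $\{t\ge0,\ y\le-t^2\}$. With $\sigma=(y+t^2)_+$ and $t_-=\max\{-t,0\}$, the squared residual is the $C^1$ function
$$f=y_+^2+t_-^2+t^{2N}\sigma^2 .$$
At $(t,0)$, $t\downarrow0$, the distance to the solution set is $\asymp t^2$, whereas $\sqrt f=t^{N+2}$ and $\|\nabla f\|\asymp t^{2N+2}$. So neither the right-hand side perturbations of the system nor $(\nabla f)^{-1}$ are calm at the origin. Every Łojasiewicz exponent there is at least $\frac{N+1}{N+2}$.

On the other hand, $\sigma\ge y_+$ gives $\sigma\,\partial_yf\ge2y_+^2+2t^{2N}\sigma^2$, and $\partial_tf\le2t$ holds for $t<0$. Therefore
$$2f\le(\sigma+t_-)\,\|\nabla f\|\qquad\text{on }\mathbb R^2 .$$
In particular, all stationary points are solutions. If $x\to0$ and $f=o(r^2)$, then $\sigma+t_-\le y_++t^2+t_-=o(r)$. So (3.7) holds at the origin. Near any other solution we have $\sigma+t_-\le C\sqrt f$, and (3.7) holds there as well. The limit of a convergent descent sequence is stationary by (3.1). Hence *every convergent descent sequence converges at least linearly*.

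**Example 2.** *A polynomial whose Łojasiewicz exponent is never attained.* Let
$$f(t,y)=\int_0^y\tau\big((\tau-t^4)^2+t^{10}\big)\,d\tau=\tfrac14y^4-\tfrac23t^4y^3+\tfrac12(t^8+t^{10})y^2 .$$
Near the origin, $f\asymp y^2(y^2+t^8)$. On the curve $y=t^4$ we have $f\asymp t^{16}$ and $\|\nabla f\|\asymp t^{14}$. So $\theta\ge\frac78$, and (1.2) gives at best $O(k^{-1/6})$.

However, for $y\ne0$,
$$\frac{|\partial_yf|}{f}\ge\frac c{t^2}\quad\text{if }|y|\le2t^4,\qquad\frac{|\partial_yf|}{f}\ge\frac c{|y|}\quad\text{otherwise}.$$
Hence $rs/f\to\infty$ if $y=o(r)$. On every arc, therefore, $|y|\asymp r$ and $f\asymp r^4$. The axis $t=0$ provides such an arc, so $E(0)=\{4\}$. Each descent sequence which tends to the origin more slowly than linearly has the exact order $k^{-1/2}$.

## 4 Two particular cases in which calmness is necessary

In this section $z$ is a global minimizer. A *descent method* assigns to each $x^0$ with small $r(x^0)$ and $f(x^0)$ a descent sequence, with constants $a,b$ independent of $x^0$. We say that it converges *uniformly linearly* if $f_{k+1}\le\kappa f_k$ for one $\kappa<1$, all $k$ and all $x^0$ with sufficiently small $r(x^0)$ and $f(x^0)$. By (3.1), each of these sequences then converges R-linearly.

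We shall use the following known consequence of the Łojasiewicz inequality, cf. [2, 5]. A proof is included because of the minimum in (3.1).

**Lemma 4** Let $f$ be tame and $a,b>0$. If $r(x^0)$ and $f(x^0)$ are small, then every descent sequence with these constants satisfies
$$\sum_{j\ge k}d_j\le Cf_k^\delta,\qquad f_k\le Ck^{-1/2}\quad(k\ge1),$$
where $C$ does not depend on the sequence, and the first estimate also holds for $k=0$. In particular, the sequence stays near $z$ and converges to a minimizer. ◇

*Proof.* As long as $r_k\le\rho/2$, we have $r_{k+1}\le\rho$ because $d_k\le\sqrt{f_0/a}$. We claim that
$$d_k\le C(f_k^\delta-f_{k+1}^\delta).$$
If $f_{k+1}\le f_k/2$, this follows from $d_k\le\sqrt{f_k/a}$ and $\delta\le\frac12$. Otherwise (2.4) and (3.2) give $d_k\le Cf_k^{\delta-1}(f_k-f_{k+1})$, and the claim follows by concavity. By induction, $r_k\le\rho/2$ for all $k$, and summation gives the first estimate.

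Again by (2.4) and (3.2), $f_k-f_{k+1}\ge cf_{k+1}^2$. So $ckf_k^2\le f_0$. The limit is a minimizer by lower semicontinuity. □

### 4.1 Isolated minimizers

At an isolated minimizer, calmness of the level set map $p\mapsto\{x\mid f(x)\le p^2\}$ at $(0,z)$ means that $f\ge cr^2$ near $z$.

**Theorem 3** Let $f$ be tame and let $z$ be an isolated global minimizer. For any descent method, the following statements are equivalent.

(i) The level set map is calm at $(0,z)$.

(ii) The method converges uniformly linearly.

(iii) Each of its sequences with small $r(x^0)$ and $f(x^0)$ converges R-linearly, at a rate which may depend on $x^0$.

If (i) fails, then $L>2$, and (3.4) holds with $\ell=L$ for some starting points with arbitrarily small $r(x^0)$ and $f(x^0)$. ◇

*Proof.* Under (i), inequality (2.2) gives $s\ge c\sqrt f$. So (ii) follows from (3.2) and Lemma 4, and (ii) implies (iii).

Let (i) fail. By (T3), $\min_{\|x\|=r}f(x)\sim\alpha r^\lambda$ with $\alpha>0$ and $\lambda>2$. Lemma 1 shows that no characteristic exponent exceeds $\lambda$. Let $\ell_i$ be the largest of $\ell_0,\dots,\ell_m$ below $\lambda$. Every small sphere contains a point $x^0$ with $q_i(x^0)\le\eta$.

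By Lemma 4, the sequence starting there stays near $z$ and has the limit $z$. By Lemma 3, $x^k\ne z$ and $q_i(x^k)\le\eta$ for all $k$. The proof of Theorem 1 then yields case (B) with an exponent $\ell>\ell_i$. This forces $\ell=\lambda=L$. □

### 4.2 Twice differentiable functions

For nonisolated minimizers, Example 1 excludes such a result in general, even if $\nabla f$ is locally Lipschitz. The situation changes for $f\in C^2$. Call a descent method *continuous* if each $x^k$ is a continuous function of $x^0$.

**Theorem 4** Let $f$ be $C^2$ near a global minimizer $z$, and consider a continuous descent method. Suppose that $x^k$ converges, uniformly for $x^0$ near $z$, to a minimizer $\Pi(x^0)$. (No rate is assumed. For tame $f$ the hypothesis holds by Lemma 4.) Then the following statements are equivalent.

(i) $\operatorname{dist}(x,\operatorname{argmin}f)\le C\|\nabla f(x)\|$ near $z$.

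(ii) The method converges uniformly linearly.

(iii) For $x^0$ near $z$, each of its sequences with limit $z$ converges R-linearly.

If (i) fails, there are starting points arbitrarily close to $z$ for which $z\ne x^k\to z$ and $r_{k+1}/r_k\to1$. ◇

For tame $f$, all stationary points near $z$ are minimizers by (2.2). Then (i) says that $(\nabla f)^{-1}$ is calm at $(0,z)$. For general $C^2$ functions, (i) is equivalent to quadratic growth and to the Morse–Bott property [20].

*Proof.* A sequence starting at $z$ is constant. So continuity and uniform convergence imply that all iterates stay in a prescribed neighborhood of $z$ if $x^0$ is close enough to $z$.

Under (i), $f\le C\operatorname{dist}(\cdot,\operatorname{argmin}f)^2\le Cs^2$ near $z$. With (3.2) this gives (ii), and hence (iii). It remains to prove the last assertion. Let (i) fail.

*Step 1. Reduction.* Let $H=\nabla^2f(0)$ and $V=\ker H$. Denote by $P$ the orthogonal projector onto $V$ and put $Q=I-P$. Let $\mu$ be the smallest positive eigenvalue of $H$, with $\mu=1$ if $H=0$.

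By the implicit function theorem, the solutions of $Q\nabla f(x)=0$ near $0$ are the points $y(u)$, $u\in V$ small, where $y$ is $C^1$, $Py(u)=u$ and $y(u)=u+o(\|u\|)$. We have $f(y(u))=o(\|u\|^2)$ and, near $0$,
$$\|\nabla f(x)\|\ge\|Q\nabla f(x)\|\ge\tfrac\mu2\,\|x-y(Px)\| . \tag{4.1}$$
Since (i) fails, $V\ne\{0\}$, and there are arbitrarily small $u$ for which $y(u)$ is not a minimizer.

*Step 2. An invariant region.* Put $q=f/r^2$ and $\kappa=\max\{\frac12,1-a\mu/(2b^2)\}$. Choose $\eta\in(0,\mu/8]$ so small that
$$\varepsilon:=\sqrt{\eta/a}\le\tfrac18,\qquad\kappa':=\kappa(1-\varepsilon)^{-2}<1 .$$
We claim that, for each $\eta'\in(0,\eta]$, all steps $x\mapsto x^+$ with sufficiently small $r(x)>0$ satisfy
$$q(x)\le\eta\quad\Longrightarrow\quad q(x^+)\le\max\{\eta',\kappa'q(x)\}. \tag{4.2}$$

Indeed, $\|x^+-x\|\le\varepsilon r(x)$, so $q(x^+)\le2q(x)$. We may therefore assume $q(x)>\eta'/2$, and it suffices to show $f(x^+)\le\kappa f(x)$. This is clear if $f(x^+)\le f(x)/2$. Otherwise $q\ge\eta'/6$ at both points. Now
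$$f=\tfrac12\langle Hx,x\rangle+o(r^2),\qquad\nabla f=Hx+o(r),\qquad\|Hx\|^2\ge\mu\langle Hx,x\rangle .$$
Hence $s^2\ge\mu f$ at all points sufficiently near $0$ with $q\ge\eta'/6$. So (3.2) yields $f(x)-f(x^+)\ge a\mu f(x)/(2b^2)$, and (4.2) is proved.

With $\eta'=\eta$ we see that the region $\{x\ne0\mid q(x)\le\eta\}$ is invariant near $0$. In this region, the expansion of $f$ and $\eta\le\mu/8$ give
$$\|Px\|\ge r(x)/2,\qquad\|x^+-x\|\le\|Px\|/4 . \tag{4.3}$$

*Step 3. A degree argument.* Fix a small $t>0$ and let $D=\{u\in V\mid\|u\|\le t\}$. Let $x^k(u)$ be the iterates starting at $y(u)$, and put $h_k(u)=Px^k(u)$. Then $h_0$ is the identity, and $h_k$ converges uniformly on $D$ to $h=P\circ\Pi\circ y$.

For $\|u\|=t$ we have $q(y(u))\le\eta$, so (4.3) holds along the whole sequence. Hence the linear homotopy between $h_k$ and $h_{k+1}$ has no zero on the boundary of $D$. Every $h_k$ thus has Brouwer degree $1$ at $0$.

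Suppose that $\Pi(y(u))\ne0$ for all $u$ with $\|u\|=t$. By (4.3), $h$ has no zero on the boundary either. So its degree is $1$, and $h(D)$ contains a neighborhood of $0$ in $V$. But $\Pi(y(u))$ is a minimizer near $0$ and therefore equals $y(h(u))$. It follows that $y(u')$ is a minimizer for all small $u'$, contrary to Step 1.

Consequently $0\ne x^k(u)\to0$ for some $u$ with $\|u\|=t$. Since $\eta'$ in (4.2) is arbitrary, $q(x^k)\to0$. Then $d_k\le\sqrt{f_k/a}=o(r_k)$, and so $r_{k+1}/r_k\to1$. □

**Corollary 1** Let $f$ be tame and $C^4$ near a global minimizer $z$. Each descent sequence with limit $z$ either converges at least linearly or satisfies $f_k\ge ck^{-2}$ for all large $k$. If $(\nabla f)^{-1}$ is not calm at $(0,z)$, every continuous descent method has sequences of the second kind which start arbitrarily close to $z$. ◇

*Proof.* By Theorems 1 and 4, it suffices to show that $E(z)\cap(2,4)=\emptyset$. Put $\phi(u)=f(y(u))$. Since $\nabla\phi(u)=P\nabla f(y(u))$ is $C^3$, the function $\phi$ is $C^4$. It is nonnegative and $o(\|u\|^2)$, hence $O(\|u\|^4)$.

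On an arc with exponent $\ell>2$, (4.1) gives $\|x-y(Px)\|=O(r^{\ell-1})$. This difference is orthogonal to $\nabla f(y(Px))$. Therefore
$$r^\ell\asymp f(x)=\phi(Px)+O(r^{2\ell-2})=O(r^4)+o(r^\ell),$$
and so $\ell\ge4$. □

The gradient method for $f(x)=x^4$ shows that the order $k^{-2}$ is sharp.

## 5 Interrelations with particular methods

The conditions (3.1) are verified, under the usual step size and Lipschitz assumptions, for inexact gradient, proximal point, forward-backward and regularized Gauss–Seidel methods in [5], and for proximal alternating linearized minimization in [8]. For tame data, Theorem 1 applies to all of them. We add three further situations.

### 5.1 Projections onto the graph of a multifunction

Let $S:\mathbb R^p\rightrightarrows\mathbb R^n$ have a nonempty, closed and tame graph. To find a point of $S(\pi)$, choose a nearest point $(p^{k+1},x^{k+1})\in\operatorname{gph}S$ to $(\pi,x^k)$. This is the Euclidean version, with exact projections, of the method in [13, Section 4.1]. Put
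$$f(x)=\operatorname{dist}((\pi,x),\operatorname{gph}S)^2 .$$
Then $f(x)\le\|p^{k+1}-\pi\|^2+\|x-x^{k+1}\|^2$ for all $x$, with equality at $x^k$. Hence $f_k-f_{k+1}\ge d_k^2$. Moreover, $2(x^k-x^{k+1})$ is a Fréchet supergradient, and so a Clarke subgradient, of the locally Lipschitz function $f$ at $x^k$.

Thus (3.1) holds for the Clarke subdifferential with $a=1$ and $b=2$. Each convergent sequence of this method converges at least linearly or obeys (3.4), whether or not $S$ is calm.

### 5.2 The heavy ball method

Let $f$ be tame with a $K$-Lipschitz gradient, and let
$$x^{k+1}=x^k-\alpha\nabla f(x^k)+\beta w^k,\qquad w^k=x^k-x^{k-1},$$
where $0\le\beta<1$ and $0<\alpha<2(1-\beta)/K$. We use the Lyapunov function of [19]. The descent lemma gives
$$f_{k+1}\le f_k+\kappa_1\|w^k\|^2-\kappa_2\|w^{k+1}\|^2,\qquad\kappa_1=\frac\beta{2\alpha}<\kappa_2=\frac1\alpha-\frac K2-\kappa_1 .$$
For $\kappa\in(\kappa_1,\kappa_2)$, the pairs $(x^k,w^k)$ therefore form a descent sequence of
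$$F(x,w)=f(x)+\kappa\|w\|^2 .$$
Indeed, their step lengths are comparable with $\|w^k\|+\|w^{k+1}\|$, and a multiple of this sum bounds $\|\nabla F(x^k,w^k)\|$.

On an arc of $F$ at $(z,0)$ with exponent $\ell>2$, we have $\|w\|=O(\|(x,w)\|^{\ell-1})$. So $w$ is negligible in (2.1), and $\ell\in E(z)$. In case (B), also $\|w^k\|\le\sqrt{F(x^{k-1},w^{k-1})/a}=o(\|(x^k,w^k)\|)$. Hence, if $x^k\to z$, convergence is R-linear or $\|x^k-z\|\asymp k^{-1/(\ell-2)}$ with $\ell\in E(z)$. Constant momentum does not produce new orders of convergence.

### 5.3 Analytic functions on Hilbert spaces

The proofs of Lemma 3 and Theorem 1 use finite dimension and tameness only through Lemma 2. This permits an extension to the setting of Simon [21].

**Corollary 2** Let $f$ be analytic near a stationary point $z$ of a real Hilbert space, and let $\nabla^2f(z)$ be a Fredholm operator. Then Theorem 1 holds for descent sequences which converge to $z$ in norm, with a finite set of rational numbers, depending only on $f$ and $z$, in place of $E(z)$. ◇

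*Proof.* Define $V$, $P$, $y$ and $\phi$ as in Section 4.2. This is possible because $V$ has finite dimension and the Hessian is invertible on $V^\perp$. The function $\phi$ is analytic, and $\nabla f(y(u))=\nabla\phi(u)$.

For $x$ near $0$ put $u=Px$ and $e=\|x-y(u)\|$. Then $\|Q\nabla f(x)\|\ge ce$ and $\|\nabla f(x)-\nabla\phi(u)\|\le Ce$. Hence, with some $C_1>0$,
$$|f(x)-\phi(u)|\le C_1e^2,\qquad\|\nabla f(x)\|\asymp\|\nabla\phi(u)\|+e,\qquad\|x\|\asymp\|u\|+e .$$
Choose real $\sigma,\tau$ with $\sigma^2-\tau^2=f(x)-\phi(u)$ and $\sigma^2+\tau^2=C_1e^2$. The analytic function
$$g(\sigma,\tau,u)=\sigma^2-\tau^2+\phi(u)$$
has finitely many variables. At $\hat x=(\sigma,\tau,u)$ it satisfies
$$g(\hat x)=f(x),\qquad\|\hat x\|\asymp\|x\|,\qquad\|\nabla g(\hat x)\|\asymp\|\nabla f(x)\|.$$
So (2.2) and (2.3) carry over from $g$ to $f$, with the exponents of $g$, after decreasing $c,\rho,\delta$ and increasing $\omega_0$. □
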